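\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\M}{\mathcal{M}_1}

\begin{document}

\title[Instability of martingale transport via polygons]{Instability of martingale optimal transport\\ via convex polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the real line, martingale optimal transport is stable under perturbation of the marginals. Br\"uckerhoff and Juillet showed that in every dimension $d\geq2$ stability fails, and so does the martingale Wasserstein inequality. We derive their theorem from one elementary fact: a martingale that starts on a side of a convex polygon and ends at a vertex must end at an endpoint of that side. A flat triangle then gives the instability, with two atoms in the first marginal and three in the second, the smallest possible numbers. A polygon inscribed in a flat ellipse refutes the inequality.
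\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on $\R^d$ with finite first moment. A coupling $\pi(\mathrm{d}x,\mathrm{d}y)=\mu(\mathrm{d}x)\pi_x(\mathrm{d}y)$ of $\mu$ and $\nu$ is a \emph{martingale coupling} if $\pi_x$ has barycentre $x$ for $\mu$-almost every $x$. We write $\Pi_M(\mu,\nu)$ for the set of these couplings. It is nonempty exactly when $\mu$ is dominated by $\nu$ in the convex order. For such a pair and a cost function $c$, martingale optimal transport asks for
\begin{equation}\label{eq:MOT}\tag{MOT}
V_c^M(\mu,\nu)=\inf_{\pi\in\Pi_M(\mu,\nu)}\int c\de\pi .
\end{equation}
For the Euclidean distance $c_1(x,y)=\|y-x\|$ we call this value $\M(\mu,\nu)$. Minimizing $\int c_1\de\pi$ over all couplings gives the Wasserstein distance $\W(\mu,\nu)$.

\subsection*{Stability for $d=1$}
Consider pairs $(\mu_n,\nu_n)$ in convex order with $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\W$, and a continuous cost $c$ of at most linear growth. On the real line three statements are known.
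\begin{itemize}
\item[(S1)] If $\pi_n$ solves \eqref{eq:MOT} for $(\mu_n,\nu_n)$, then every weak limit point of $(\pi_n)$ solves it for $(\mu,\nu)$.
\item[(S2)] The values $V_c^M(\mu_n,\nu_n)$ converge to $V_c^M(\mu,\nu)$.
\item[(S3)] Every element of $\Pi_M(\mu,\nu)$ is the weak limit of a sequence $\pi_n\in\Pi_M(\mu_n,\nu_n)$.
\end{itemize}
The first two are due to Backhoff-Veraguas and Pammer \cite{BP} and to Wiesel \cite{Wi}, the third to Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BJMP}. A quantitative companion is the martingale Wasserstein inequality of Jourdain and Margheriti \cite{JM20}: there is a constant $C$, namely $C=2$, such that all pairs in convex order on $\R$ satisfy
\begin{equation}\label{eq:MWI}\tag{MWI}
\M(\mu,\nu)\leq C\,\W(\mu,\nu).
\end{equation}

\subsection*{Instability for $d\geq2$}
This note gives a simpler proof of the following result.

\begin{theorem}[Br\"uckerhoff and Juillet \cite{BJ}]\label{thm:main}
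Let $d\geq2$. There is a sequence of pairs of finitely supported measures on $\R^d$, with constant first marginal, along which {\rm(S1)}, {\rm(S2)} and {\rm(S3)} all fail, the first two for the cost $c_1$. Moreover, no constant $C$ makes \eqref{eq:MWI} true for all finitely supported pairs in convex order on $\R^d$.
\end{theorem}

It suffices to treat $d=2$, since viewing $\R^2$ as a coordinate plane of $\R^d$ changes neither the couplings nor their costs.

Take a convex polygon in $\R^2$ with nonempty interior, and mark at least one of its sides. Choose a marked side uniformly at random. Let $X$ be its midpoint and let $Y$ be one of its endpoints, selected by a fair coin. The law of $(X,Y)$ is a martingale coupling, which we call the \emph{side coupling}.

\begin{lemma}\label{lem:side}
A side coupling is the only martingale coupling of its marginals $\mu$ and $\nu$. In particular, $\M(\mu,\nu)$ is half the average length of the marked sides.
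\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15]
\draw[gray] (-0.3,0)--(4.3,0);
\draw[thick] (2,0.5)--(0,-0.5)--(4,0.5);
\draw[dashed] (2,0.5)--(4,0.5);
\foreach \x/\y in {0/-0.5,2/0.5,4/0.5} \fill (\x,\y) circle (2.2pt);
\foreach \x in {1,2} \draw[fill=white] (\x,0) circle (2.2pt);
\foreach \k in {0,...,4} \node at (\k,-1.15) {\small $\k$};
\begin{scope}[xshift=5.8cm]
\draw[gray] (2.5,0) ellipse (2.5 and 0.75);
\foreach \k in {0,...,5} {\draw[gray,dotted] (\k,-0.9)--(\k,0.9); \node at (\k,-1.15) {\small $\k$};}
\draw[thick] (0,0)--(1,0.6)--(3,0.735)--(5,0)--(4,-0.6)--(2,-0.735)--cycle;
\foreach \x/\y in {0/0,1/0.6,3/0.735,5/0,4/-0.6,2/-0.735} \fill (\x,\y) circle (2.2pt);
\foreach \x/\y in {0.5/0.3,2/0.667,4/0.367,4.5/-0.3,3/-0.667,1/-0.367} \draw[fill=white] (\x,\y) circle (2.2pt);
\end{scope}
\end{tikzpicture}
\caption{The triangle, and the polygon for $n=5$ (stretched vertically). Marked sides are bold. White points carry the first marginal and black points the second.}
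\label{fig:polygons}
\end{figure}

We apply the lemma to the two polygons of Figure \ref{fig:polygons}. For $\varepsilon\geq0$ put
\[
\mu=\tfrac12\delta_{(1,0)}+\tfrac12\delta_{(2,0)},\qquad
\nu_\varepsilon=\tfrac12\delta_{(0,-\varepsilon)}+\tfrac14\delta_{(2,\varepsilon)}+\tfrac14\delta_{(4,\varepsilon)} .
\]
If $\varepsilon>0$, the atoms of $\nu_\varepsilon$ are the vertices of a triangle. Marking the two sides that meet at $(0,-\varepsilon)$ gives a side coupling $\pi^\varepsilon$ with marginals $\mu$ and $\nu_\varepsilon$. The next proposition, with $\varepsilon=1/n$, is the first half of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:triangle}
As $\varepsilon\downarrow0$ we have $\W(\nu_\varepsilon,\nu_0)\to0$, and the following hold.
\begin{itemize}
\item[(i)] The couplings $\pi^\varepsilon$ are optimal for $c_1$. They converge weakly to a coupling $\pi^0\in\Pi_M(\mu,\nu_0)$ that is not optimal for $c_1$.
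\item[(ii)] $\M(\mu,\nu_\varepsilon)\to\frac32$, whereas $\M(\mu,\nu_0)\leq\frac54$.
\item[(iii)] The set $\Pi_M(\mu,\nu_0)$ is infinite, but $\pi^0$ is its only element that is a weak limit of couplings in $\Pi_M(\mu,\nu_\varepsilon)$.
\end{itemize}
\end{proposition}

For the second half, let $n\geq2$ and take the ellipse with major axis $[0,n]\times\{0\}$ and minor axis of length $\frac1{n+1}$. For $k=0,\dots,n$ let $v_k$ be its point with abscissa $k$, on the upper half if $k$ is odd and on the lower half if $k$ is even. These points are the vertices of a convex polygon, and we mark all of its sides. The marginals of the side coupling are then the uniform measure $\alpha_n$ on the midpoints of the sides and the uniform measure $\beta_n$ on the vertices.

\begin{proposition}\label{prop:ellipse}
For every $n\geq2$,
\[
\frac{\M(\alpha_n,\beta_n)}{\W(\alpha_n,\beta_n)}\geq\frac n2 .
\]
\end{proposition}

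\begin{remark}[Earlier work]
The strategy of collapsing onto a line a planar pair with only one martingale coupling comes from \cite{BJ}. The example there is one step of a simple random walk in a tilted direction, and away from its two ends our second example projects onto the same walk. The difference lies in the reason for uniqueness. In \cite{BJ} an arbitrary martingale coupling is projected along the direction of the walk, the image is shown to be a martingale coupling with equal marginals, and the equality case of Jensen's inequality confines the transport to parallel lines. For a polygon none of these steps is needed, because the supports alone determine each $\pi_x$.

The fact behind Lemma \ref{lem:side} is classical: a measure on a convex set whose barycentre lies in a face is carried by that face. It also underlies the convex pavings of \cite{DT,GKL,OS}. The closest precedent for our first example is due to Jourdain and Margheriti \cite[Example 2]{JM22}. They use uniqueness of the martingale coupling on a flat triangle to bound the constants in their inequalities from below.

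Later counterexamples pursue additional properties. Jourdain and Shao \cite{JS} adapt the example and the uniqueness argument of \cite{BJ} to all exponents in $[1,2)$. Mattesini and Wiesel \cite{MW} prove stability under two non-degeneracy assumptions and show that neither can be dropped. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP} use a non-optimal Bass martingale to refute (S3) for irreducible pairs converging in total variation.
\end{remark}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:side}]
Let $\pi\in\Pi_M(\mu,\nu)$ and let $x$ be the midpoint of a marked side $[a,b]$. By convexity, some affine function $\ell$ vanishes at $a$ and $b$ and is positive at all other vertices. The measure $\pi_x$ is carried by the vertices and $\int\ell\de\pi_x=\ell(x)=0$, so it is carried by $\{a,b\}$. Its barycentre is $x$, hence $\pi_x=\frac12(\delta_a+\delta_b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:triangle}]
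Moving the atoms vertically gives $\W(\nu_\varepsilon,\nu_0)\leq\varepsilon$. Write a coupling of $\mu$ and $\nu_\varepsilon$ as a matrix of masses, with rows for the abscissae $1,2$ and columns for the abscissae $0,2,4$. Consider
\[
\pi^\varepsilon=\frac18\begin{pmatrix}2&2&0\\2&0&2\end{pmatrix}
\qquad\text{and, for }\varepsilon=0,\qquad
\pi'=\frac18\begin{pmatrix}3&0&1\\1&2&1\end{pmatrix}.
\]
The first matrix also defines a coupling $\pi^0$, and $\pi^\varepsilon$ converges to $\pi^0$ weakly and in cost. The two matrices have the same row and column sums, and in each of them the rows have barycentres $1$ and $2$. So $\pi^0$, $\pi'$ and their convex combinations belong to $\Pi_M(\mu,\nu_0)$. The costs are
\[
\int c_1\de\pi^0=\frac{2+2+4+4}{8}=\frac32,\qquad
\int c_1\de\pi'=\frac{3+3+2+2}{8}=\frac54 .
\]
Since $\Pi_M(\mu,\nu_\varepsilon)=\{\pi^\varepsilon\}$ for $\varepsilon>0$ by Lemma \ref{lem:side}, all three items follow.
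\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ellipse}]
The boundary of the polygon runs from $(0,0)$ to $(n,0)$ and back, so its $n+1$ sides have total length at least $2n$. Lemma \ref{lem:side} gives $\M(\alpha_n,\beta_n)\geq\frac n{n+1}$.

The sides are $[v_0,v_1]$, $[v_{n-1},v_n]$ and $[v_{k-1},v_{k+1}]$ for $0<k<n$. The midpoints and the vertices therefore have abscissae
\[
\tfrac12,\,1,\,2,\,\dots,\,n-1,\,n-\tfrac12
\qquad\text{and}\qquad
0,\,1,\,2,\,\dots,\,n-1,\,n ,
\]
respectively. Match them in this order. The average horizontal displacement is $\frac1{n+1}$, and each vertical displacement is at most the length $\frac1{n+1}$ of the minor axis. Hence $0<\W(\alpha_n,\beta_n)\leq\frac2{n+1}$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}, which does not depend on the remarks below.

\begin{remark}[Other norms]
The theorem holds for every norm on $\R^d$. The numbers $\frac32$ and $\frac54$ are both multiplied by the norm of the first basis vector, and the ratio in Proposition \ref{prop:ellipse} changes by a bounded factor.
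\end{remark}

\begin{remark}[The number of atoms]
The triangle is a smallest example. If $\mu$ is a Dirac mass, or if $\nu$ is carried by two points, then a pair $(\mu,\nu)$ in convex order has a single martingale coupling. When the marginals converge in $\W$, any sequence $\pi_n\in\Pi_M(\mu_n,\nu_n)$ is relatively compact in $\W$ and has all its limit points in $\Pi_M(\mu,\nu)$; see for instance \cite[Lemma 2.2]{MW}. So it converges to that single coupling, and (S1)--(S3) hold.

By contrast, the number of atoms has to grow in a counterexample to \eqref{eq:MWI}. Let $(X,Y)$ have a law in $\Pi_M(\mu,\nu)$, let $a$ be an atom of $\mu$, and put $f=\|\cdot-a\|$. This function is $1$-Lipschitz, and $\E[f(Y)-f(X)\mid X]\geq0$ by convexity. Therefore
\[
\E\big[\|Y-X\|\,\mathbf 1_{\{X=a\}}\big]
=\E\big[(f(Y)-f(X))\,\mathbf 1_{\{X=a\}}\big]
\leq\E[f(Y)-f(X)]\leq\W(\mu,\nu).
\]
If $\mu$ is carried by $N$ points, summing over $a$ gives $\M(\mu,\nu)\leq N\,\W(\mu,\nu)$. Thus the linear growth in Proposition \ref{prop:ellipse} is of the best possible order.
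\end{remark}

\begin{remark}[The original measures]
In \cite{BJ} the theorem is stated as two propositions about specific measures. The argument of Lemma \ref{lem:side} covers these too. There the first marginal is uniform on $(1,0),\dots,(m,0)$, and the second is obtained from it by a fair step $\pm u$, where $u=(\cos\theta,\sin\theta)$ and $0<\theta\leq\pi/2$. The line through $(1,0)$ with direction $u$ contains the atoms $(1,0)\pm u$ of the second marginal and has all the others strictly on one side. Hence every martingale coupling splits the mass at $(1,0)$ evenly between these two atoms, which fills them. Removing the three points and repeating shows that the fair step is the only martingale coupling. Its cost is $1$.

The remaining computation is essentially that of \cite{BJ}. For $\theta=0$ and $m\geq2$, send half of the mass at $1$ to $0$ and $m+1$ in the ratio $m:1$, treat the point $m$ symmetrically, and leave all other mass in place. This martingale coupling has the same marginals as the fair step and costs $\frac2{m+1}<1$. Taking $m=3$ and $\theta\downarrow0$ gives \cite[Proposition 1.2]{BJ}. Since $\|u-(1,0)\|\leq\theta$, the marginals at angle $\theta$ are at $\W$-distance at most $\frac2{m+1}+\theta$. Taking $\theta=\frac\pi{2m}$ and $m\to\infty$ gives \cite[Proposition 1.3]{BJ}.
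\end{remark}

\end{document}
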